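\documentclass{article}

\usepackage{amssymb, amsmath, amsfonts, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A sharp trade-off between vulnerability and algebraic connectivity on networks of large constant mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vulnerability of a network is the largest value of $|S|-|N(S)|$ over its non-empty independent sets. Bozzo, Franceschet and Rinaldi conjectured that it is mathematically related to algebraic connectivity. We prove a sharp relationship of this kind. Consider graphs with $n\to\infty$ nodes, mean degree at most $d$ and vulnerability at least $\nu n$, where $d$ and $0<\nu<1$ are fixed, and put $p=d/(1+\nu)$ and $q=d/(1-\nu)$. If $d(1-\nu)$ exceeds an absolute constant, the algebraic connectivity is asymptotically at most the smaller root of
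$(p-\lambda)(q-\lambda)=(\sqrt{p-1}+\sqrt{q-1})^2$.
If $p$ and $q$ are integers and $p$ exceeds an absolute constant, we find the exact asymptotic optimum for every $q$. It is attained by biregular Ramanujan graphs when $q<p(p-1)$, and by complete bipartite graphs otherwise. We assume nothing about maximum degree, girth or bipartiteness. Unlike the Alon--Boppana bound, our bound fails for the third Laplacian eigenvalue. Its proof rests on the fact that the Shapley power of the nodes of $S$ is nearly constant.
\end{abstract}

\section{Introduction}

A network can be hard to split and still contain a large group of actors who have no links among themselves and depend on a smaller group for all their contacts. The first property, robustness, is measured by the algebraic connectivity $\lambda_2$, the second smallest eigenvalue of the Laplacian \cite{Fie}. For the second, Bozzo, Franceschet and Rinaldi \cite{BFR} proposed the \emph{vulnerability}
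$$\bar\nu_G=\max\{|S|-|N(S)| : S\neq\emptyset \text{ independent}\}.$$
They call the nodes of $S$ victims and those of $N(S)$ executioners. Their experiments showed a negative correlation between the two measures on non-vulnerable networks, and none on vulnerable ones. They conjectured a partial mathematical relationship, without specifying its form.

We show that an exact relationship appears on vulnerable networks once the number of links is taken into account. Let the mean degree be $d$ and the vulnerability $\nu n$. In the simplest such network, every link joins one of $(1+\nu)n/2$ victims to one of $(1-\nu)n/2$ executioners, and the two classes have constant degrees $p=d/(1+\nu)$ and $q=d/(1-\nu)$. If this biregular graph is Ramanujan, its algebraic connectivity is asymptotically the smaller root $\Lambda(p,q)$ of
\begin{equation}\label{root}
(p-\lambda)(q-\lambda)=\bigl(\sqrt{p-1}+\sqrt{q-1}\bigr)^2 .
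\end{equation}
A general network has much more freedom: it may have hubs, links among executioners, and nodes that belong to neither class. We prove that this freedom gives no asymptotic advantage when $d(1-\nu)$ exceeds an absolute constant. For integer degrees with $p$ large, we locate the exact point where it starts to help. The optimum is $\Lambda(p,q)$ for $q<p(p-1)$, and $p-1$ from then on.

For comparison, Fiedler's bound by the minimum degree gives only $\lambda_2\leq d/(1+\nu)$. For fixed $\nu$ and large $d$, our bound is
$$\Lambda(p,q)=\frac{d}{1+\nu}-\frac{1+\sqrt{1-\nu^2}}{\nu}+O_\nu(1/d).$$

Bounds of Alon--Boppana type are proved with test vectors supported on small balls, so they hold equally for the third eigenvalue. Ours does not, and no such local argument can prove it. The missing ingredient is the other measure introduced in \cite{BFR}, the Shapley power $-1+\sum_{v\in N(u)}1/d_v$ of a node $u$. A local argument bounds $\lambda_2$ in terms of the powers of the victims, but the bound deteriorates when these powers are unequal. A global test vector shows that, in a robust network, they are too close to each other for this to matter.

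Section \ref{informal} describes the competing topologies informally. Section \ref{formal} contains the statements and proofs. Earlier work is discussed in Section \ref{related}, and Section \ref{conclusion} says what remains open.

\section{Three network topologies}\label{informal}

The first topology is the \emph{hub network} $K_{b,n-b}$, where the same $b$ executioners control everybody else. It has algebraic connectivity $b$, about $b$ links per node, and vulnerability $n-2b$. It is as vulnerable as possible, but each link serves only one of its endpoints.

The second is the \emph{two-tier expander}, a biregular Ramanujan graph. Here the executioners are a positive fraction of the population, and each link serves both of its endpoints. In exchange, the algebraic connectivity falls short of the degree of the victims by more than one.

The third is a \emph{divided society}. Some victims are attached to hubs, while the others form a fairly balanced two-tier expander with the remaining executioners. For large $\nu$, this network looks better than the two-tier expander inside typical small balls, and it uses fewer links. Its two parts, however, must still be joined. We have to exclude every way of joining them, and every gradual transition between them.

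\section{Vulnerability and robustness on networks}\label{formal}

A graph $G=(V,E)$ is simple and has $n$ nodes and $m$ edges. We write $N(u)$ and $d_u$ for the neighborhood and degree of $u$, and $L$ for the Laplacian. We have $f^TLf\geq\lambda_2f^Tf$ whenever the entries of $f$ sum to zero. In particular, at least $\lambda_2|R|(1-|R|/n)$ edges leave any node set $R$.

Fix real numbers $d>0$ and $0<\nu<1$. A \emph{$(d,\nu)$-sequence} is a sequence of graphs with
$$n\to\infty,\qquad 2m\leq dn+o(n),\qquad \bar\nu_G\geq\nu n-o(n).$$
Let $a(d,\nu)$ be the supremum of $\limsup\lambda_2$ over all $(d,\nu)$-sequences. Throughout,
$$p=\frac{d}{1+\nu},\qquad q=\frac{d}{1-\nu},\qquad\text{so that}\qquad d=\frac{2pq}{p+q},\qquad \nu=\frac{q-p}{q+p}.$$

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item If $d(1-\nu)\geq C$, then $a(d,\nu)\leq\Lambda(p,q)$.
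\item If $p$ and $q$ are integers and $p\geq C$, then
$$a(d,\nu)=\begin{cases}\Lambda(p,q)&\text{if } q<p(p-1),\\ p-1&\text{if } q\geq p(p-1).\end{cases}$$
\end{enumerate}
\end{theorem}

When the vulnerability is small, we can give an explicit range.

\begin{theorem}\label{small}
If $p>2$ and $q-1\leq(1+\sqrt3/2)\Lambda(p,q)$, then $a(d,\nu)\leq\Lambda(p,q)$. Equality holds if, in addition, $p$ and $q$ are integers.
\end{theorem}

For instance, Theorem \ref{small} applies to $(p,q)=(16,17)$ and $(20,25)$.

We need two descriptions of $\Lambda(p,q)$ for $2<p\leq q$. With $A=\sqrt{p-1}$, $B=\sqrt{q-1}$ and $\ell=\sqrt\lambda$, we have
\begin{equation}\label{factor}
(p-\lambda)(q-\lambda)-(A+B)^2=\bigl[(A-\ell)(B-\ell)-1\bigr]\bigl[(A+\ell)(B+\ell)-1\bigr].
\end{equation}
Hence $\lambda=\Lambda(p,q)$ exactly when $A=\ell+t$ and $B=\ell+1/t$ for some $0<t\leq1$. In particular,
\begin{equation}\label{range}
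p-2\sqrt{p-1}\leq\Lambda(p,q)<p-1 .
\end{equation}
Next, let $K(p,\pi)=p-\Lambda(p,p/\pi)$. By (\ref{root}), $K$ is the positive root of
\begin{equation}\label{K}
\frac{\pi}{p}K^2+(1-\pi)K=\Bigl(\sqrt{\pi(1-1/p)}+\sqrt{1-\pi/p}\Bigr)^2 .
\end{equation}
Thus, for $p\geq3$ and $0\leq\pi\leq3/4$, it is a Lipschitz function of $(1/p,\sqrt\pi)$, equal to $1$ at $\pi=0$. It is at most $(1+\sqrt\pi)/(1-\sqrt\pi)$ and within $O(1/p)$ of this value. From now on, the constants in $O(\cdot)$ are absolute.

\subsection{Networks that attain the bounds}

\begin{proposition}\label{lower}
If $3\leq p<q$ are integers, then $a(d,\nu)\geq\Lambda(p,q)$. If moreover $q\geq p(p-1)$, then $a(d,\nu)\geq p-1$.
\end{proposition}

\begin{proof}
Marcus, Spielman and Srivastava \cite{MSS} proved that, for all integers $p,q\geq3$, there are arbitrarily large $(p,q)$-biregular bipartite graphs whose biadjacency matrix has second singular value at most $\sqrt{p-1}+\sqrt{q-1}$. These graphs have mean degree $d$, and their larger side shows that $\bar\nu_G\geq\nu n$. Each singular value $\sigma$ gives two Laplacian eigenvalues, the roots of $(p-\lambda)(q-\lambda)=\sigma^2$, and the remaining eigenvalues equal $p$. So $\lambda_2\geq\Lambda(p,q)$.

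The condition $q\geq p(p-1)$ is equivalent to $d\geq2(p-1)$. Under it, the graphs $K_{p-1,n-p+1}$ form a $(d,\nu)$-sequence with $\lambda_2=p-1$.
\end{proof}

The divided society shows that Theorem \ref{main} is false for the third smallest eigenvalue $\lambda_3$. Let $p$ be a large integer and $q=25p$. Then $\nu=12/13$, $d=25p/13$ and $\Lambda(p,q)=p-3/2+O(1/p)$. Take the disjoint union of a $(p+1,9p+9)$-biregular Ramanujan graph on $10j$ nodes and $K_{p-1,16j}$. It has $26j+p-1$ nodes, $(25p-7)j$ edges, and vulnerability at least $24j-p+1$. As $j$ grows we obtain a $(d,\nu)$-sequence, and yet $\lambda_3\geq p-1-O(1/p)$.

\subsection{The local equations of a robust network}

The next lemma combines two known tools: localization on the universal cover \cite{Gre,Hoo,Jia}, and the recursion for the Green function of a tree \cite{Aom,GK}. We prove the version that we need.

\begin{lemma}\label{green}
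Consider a sequence of graphs with $n\to\infty$ and $m/n$ bounded, and fix $0<\lambda<\liminf\lambda_2$. For large $n$ there are a set $U$ of $n-o(n)$ nodes, numbers $x_u>0$ for $u\in U$, and numbers $\zeta_{uv}>0$ for ordered pairs of adjacent nodes of $U$, such that
\begin{equation}\label{local}
d_u-\lambda=x_u+\sum_{v\in N(u)\cap U}\zeta_{uv},\qquad\qquad x_u=\frac1{\zeta_{vu}}-\zeta_{uv}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\lambda^*$ with $\lambda<\lambda^*<\liminf\lambda_2$, and a positive integer $r$ with $\lambda^*-3/r>(1+1/r)\lambda$. Let $U_0$ be the set of nodes of degree at most $\log n$; it has $n-o(n)$ elements. Call $u\in U_0$ light if its ball of radius $r$ in $G[U_0]$ supports a vector $f\neq0$ with $f^TLf\leq\lambda^*f^Tf$. Two light nodes are within distance $2r+1$ in $G[U_0]$. Otherwise their vectors would have disjoint, non-adjacent supports, giving $\lambda_2\leq\lambda^*$. Hence there are $o(n)$ light nodes. Let $U$ consist of the other nodes of $U_0$.

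Take the universal covering tree of a component of $G[U]$. Let $H$ be the bounded operator on this tree with entries $-1$ on the edges, and with diagonal entry $d_u$, the degree in $G$, at each node above $u$. Then $\langle f,Hf\rangle\geq\sum_{ij}(f_i-f_j)^2$, where the sum is over the edges of the tree.

Suppose that $f$ is supported on a ball of radius $r$. Let $g_u$ be the Euclidean norm of $f$ on the fiber above $u$. The edges above a given edge form a matching, so the Cauchy--Schwarz inequality gives $\langle f,Hf\rangle\geq g^TLg\geq\lambda^*\|f\|^2$.

Now let $f$ have any finite support. Root the tree and divide its edges into $r$ classes by depth modulo $r$. Deleting one class leaves components contained in balls of radius $r$. Choosing the best class, we get
$$\langle f,Hf\rangle\geq\lambda^*\|f\|^2-\frac2r\sum_{ij}|f_if_j| .$$
Apply $2|f_if_j|\leq3f_i^2+(f_i-f_j)^2$ with $j$ the parent of $i$. This yields $(1+1/r)\langle f,Hf\rangle\geq(\lambda^*-3/r)\|f\|^2$. Therefore $H-\lambda$, and its restriction to any node set, has a bounded positive inverse.

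Let $1/x_u$ be the diagonal entry of $(H-\lambda)^{-1}$ at a node above $u$. Given an edge $ij$ above $uv$, delete it, restrict $H-\lambda$ to the side containing $j$, and let $\zeta_{uv}$ be the diagonal entry of the inverse at $j$. Deck transformations show that these numbers do not depend on the lifts. The Schur complement formula gives the first equation of (\ref{local}). It also gives $1/\zeta_{vu}=d_u-\lambda-\sum_{v'\neq v}\zeta_{uv'}$, and hence the second.
\end{proof}

By (\ref{local}), we have $d_u>\lambda$ on $U$ and $1/\zeta_{vu}\leq d_u-\lambda$. Consequently,
\begin{equation}\label{star}
d_v-\lambda>\sum_{u\in N(v)\cap U}\frac1{d_u-\lambda}\qquad\text{for every } v\in U .
\end{equation}

\subsection{Networks of small vulnerability}

For small vulnerability the local equations suffice. We use them to share each edge between its endpoints.

\begin{proof}[Proof of Theorem \ref{small}]
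By Proposition \ref{lower}, only the upper bound is needed. If it fails, there are a $(d,\nu)$-sequence and a number $\lambda=\ell^2$ with $\Lambda(p,q)<\lambda<\liminf\lambda_2$. Let $t=\sqrt{p-1}-\sqrt{\Lambda(p,q)}\in(0,1]$. The hypothesis says that $t\sqrt{\Lambda(p,q)}\geq1+\sqrt3$, so $\ell t\geq1+\sqrt3$. For $s>0$, put
$$p_s=1+(\ell+s)^2,\qquad q_s=1+(\ell+1/s)^2 .$$
Note that $p_t>p$ and $q_t>q$.

Choose $\alpha,\beta>0$ so that $1-\alpha/p_s-\beta/q_s$ and its derivative vanish at $s=t$. With $A=\ell+t$ and $B=\ell+1/t$, this means
$$\alpha=\frac{p_t}{1+t^2\theta},\qquad \frac\beta\alpha=\frac{t^2Aq_t^2}{Bp_t^2},\qquad\text{where }\ \theta=\frac{B+1/B}{A+1/A}\geq1 .$$
Since $(\ell t-1)^2\geq2+t^2$, we have $\alpha\leq p_t/(1+t^2)\leq\lambda$. The weighted arithmetic--geometric mean inequality gives
$$\frac AB=\frac{\ell t+t^2}{\ell t+1}\geq t^{2/(\ell t+1)}\geq t^{2/3},$$
so $\beta/\alpha\leq t^2B^3/A^3\leq1$. The function $s^2p_sq_s(1-\alpha/p_s-\beta/q_s)$ is the polynomial
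$$(s^2+2\ell s+\lambda+1-\alpha)\bigl((\lambda+1-\beta)s^2+2\ell s+1\bigr)-\alpha\beta s^2 .$$
All its coefficients are positive, except possibly that of $s^2$. By Descartes' rule of signs, its only positive root is $t$, with multiplicity two. Thus
\begin{equation}\label{tangent}
\alpha/p_s+\beta/q_s\leq1\qquad\text{for all } s>0 .
\end{equation}

Let $S$ attain the vulnerability. Give a node $u$ the demand $c_u=\alpha$ if $u\in S$, $c_u=\beta$ if $u\in N(S)$, and $c_u=(\alpha+\beta)/2$ otherwise. Apply Lemma \ref{green}. For $u\in U$ and $v\in N(u)$, let $\xi_{uv}=(1-\zeta_{uv})/(\lambda+x_u)$, reading $\zeta_{uv}=0$ if $v\notin U$. For $u\notin U$, let $\xi_{uv}=0$. Then $\xi_{uv}\leq1/\lambda$, and $\sum_v\xi_{uv}=1$ for $u\in U$. We claim that every edge satisfies
\begin{equation}\label{share}
c_u\xi_{uv}+c_v\xi_{vu}\leq1 .
\end{equation}

If one of the two shares is not positive, this holds because all demands are at most $\lambda$. Otherwise put $p'=1/\xi_{uv}$ and $q'=1/\xi_{vu}$, both larger than $\lambda$. By (\ref{local}) and Cauchy--Schwarz,
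$$(p'-\lambda)(q'-\lambda)=\Bigl(\frac1{\zeta_{vu}}+(p'-1)\zeta_{uv}\Bigr)\Bigl((q'-1)\zeta_{vu}+\frac1{\zeta_{uv}}\Bigr)\geq\bigl(\sqrt{p'-1}+\sqrt{q'-1}\bigr)^2 .$$
By (\ref{factor}), the product of $\sqrt{p'-1}-\ell$ and $\sqrt{q'-1}-\ell$ is at least $1$. Both numbers exceed $-1$, so both are positive. Hence $p'=p_s$ and $q'\geq q_s$ for some $s>0$, and (\ref{tangent}) gives $\alpha\xi_{uv}+\beta\xi_{vu}\leq1$. The same holds with $u$ and $v$ exchanged. On every edge, $(c_u,c_v)$ is dominated by a convex combination of $(\alpha,\beta)$ and $(\beta,\alpha)$. This proves (\ref{share}).

Summing (\ref{share}) over the edges, we obtain
$$m\geq\sum_{u\in U}c_u\geq\frac{\alpha(1+\nu)+\beta(1-\nu)}2\,n-o(n)=\Bigl(\frac\alpha p+\frac\beta q\Bigr)\frac{dn}2-o(n).$$
This is a contradiction, since $\alpha/p+\beta/q>\alpha/p_t+\beta/q_t=1$.
\end{proof}

\subsection{The power of the victims}\label{power}

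In this section $\lambda$ exceeds a sufficiently large absolute constant, $G$ is a graph with $\lambda_2>\lambda$, and the equations (\ref{local}) have a positive solution on $U$. Let $S\subseteq U$ be a non-empty independent set and let $T=N(S)$. A bar denotes an average over $S$.

For $v\in T$, let $e_v=|N(v)\setminus S|$, and put $X=\sum_{v\in T}e_v$. Fix $0<\eta\leq1/4$. We single out the executioners whose neighbors are mostly victims:
$$T'=\{v\in T\cap U: e_v\leq\eta\lambda\}.$$
Let $z_v=1/d_v$ for $v\in T'$, and $z_v=0$ otherwise, so that $z_v\leq1/\lambda$. For $u\in S$, define
$$P_u=\sum_{v\in N(u)}z_v,\qquad k_u=d_u-\lambda .$$
If $T'=T$, then $P_u-1$ is the Shapley power of $u$. The mean of $z_v$ over the edges $uv$ with $u\in S$ is $z=\bar P/\bar d$. We measure the deviations from it by
$$\Delta_u=P_u-zd_u,\qquad \sigma_u=\sum_{v\in N(u)}(z_v-z)^2,\qquad \Sigma=\sum_{u\in S}\sigma_u .$$
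Finally, let $Y=\sum_{v\in T'}e_vz_v$, let $\psi(\omega)=\omega\sqrt{1-\omega}$, and put
$$Q_u=\frac1{\sqrt{P_u}}\sum_{v\in N(u)}\psi(z_v)+P_u\sum_{v\in N(u)}\psi(z_v/P_u),$$
with $Q_u=0$ if $P_u=0$.

The first lemma is local. It shows that unequal degrees among the executioners have a cost, namely $\lambda\Sigma$.

\begin{lemma}\label{lemlocal}
We have $\displaystyle\sum_{u\in S}\frac{Q_u^2}{k_u}\leq|S|\bar P(1-\lambda z)-\lambda\Sigma+Y$.
\end{lemma}

\begin{proof}
For $v\in T'$, the first equation of (\ref{local}) gives $d_v-\lambda\geq\sum_{u\in N(v)\cap S}(z_vx_v+\zeta_{vu})$. Substitute the second equation, multiply by $z_v$, and sum over $v$. We get
$$\sum_{v\in T'}(1-\lambda z_v)\geq\sum_{u\in S}I_u,\qquad I_u=\sum_{v\in N(u)\cap T'}\Bigl(\frac{z_v^2}{\zeta_{uv}}+z_v(1-z_v)\zeta_{vu}\Bigr).$$
If $P_u>0$, the weights $\omega_v=z_v/P_u$ sum to $1$ over $N(u)$, so in the same way
$$k_u\geq\sum_{v\in N(u)\cap T'}\Bigl((1-\omega_v)\zeta_{uv}+\frac{\omega_v}{\zeta_{vu}}\Bigr).$$
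Cauchy--Schwarz now gives $I_uk_u\geq Q_u^2$. To finish, note that
$$\sum_{v\in T'}(1-\lambda z_v)=\sum_{v\in T'}d_v(z_v-\lambda z_v^2)\leq Y+\sum_{u\in S}\sum_{v\in N(u)}(z_v-\lambda z_v^2),$$
and that the double sum equals $|S|\bar P(1-\lambda z)-\lambda\Sigma$.
\end{proof}

Since $Q_u$ is close to the concave function $\sqrt{P_u}+P_u$, unequal powers can make the left side of Lemma \ref{lemlocal} small. This is what the divided society exploits. The next two lemmas show that the gain is smaller than the cost. In both we assume
\begin{equation}\label{normal}
1/2\leq\bar k\leq11,\qquad 1/(2\lambda)\leq\bar P\leq3/4,
\end{equation}
and we put $w_u=\max\{k_u,\bar k/20\}$.

\begin{lemma}\label{lemglobal}
We have $\displaystyle\sum_{u\in S}\frac{\Delta_u^2}{w_u}\leq\Gamma\Bigl(\Sigma+\frac Y\lambda\Bigr)$, where $\Gamma=(1+O(1/\lambda))\,\bar w\,\overline{w^{-1}}$.
\end{lemma}

\begin{proof}
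For a real $c$, let $f_u=(P_u-cd_u)/w_u$ on $S$ and $f_v=z_v-c$ outside $S$. Choose $c$ so that the entries of $f$ sum to zero. The edges that avoid $S$ contribute at most $\sum_{v\in T'}e_vz_v^2\leq Y/\lambda$ to $f^TLf$. Hence
$$0\leq f^T(L-\lambda)f\leq\sum_{u\in S}\bigl(k_uf_u^2-2f_u(P_u-cd_u)\bigr)+\Sigma+|S|\bar d\,(c-z)^2+\frac Y\lambda .$$
Equip $\mathbb R^S$ with the inner product $\sum_ug_uh_u/w_u$. Write $\mathbf d=(d_u)_{u\in S}$ and $\tau=c-z$. Since $k_u\leq w_u$, the inequality implies
\begin{equation}\label{mix}
\|\Delta-\tau\mathbf d\|^2\leq\Sigma+|S|\bar d\,\tau^2+Y/\lambda .
\end{equation}
The vector $\Delta$ is orthogonal to $w$, because $\sum_u\Delta_u=0$. Let $\mathbf d_0$ be the projection of $\mathbf d$ on $w$, so that $\|\mathbf d_0\|^2=|S|\bar d^2/\bar w$. Then
$$\|\Delta-\tau\mathbf d\|^2\geq\tau^2\|\mathbf d_0\|^2,\qquad\quad
\|\Delta-\tau\mathbf d\|^2\geq\|\Delta\|^2-\frac{\langle\Delta,\mathbf d-\mathbf d_0\rangle^2}{\|\mathbf d\|^2}\geq\|\Delta\|^2\frac{\|\mathbf d_0\|^2}{\|\mathbf d\|^2}.$$
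By the first inequality, the term $|S|\bar d\tau^2$ in (\ref{mix}) is at most $\bar w/\bar d=O(1/\lambda)$ times the left side, and can be absorbed there. Moreover $d_u^2/w_u\leq\lambda^2/w_u+2\lambda+k_u$, so
$$\|\mathbf d\|^2/\|\mathbf d_0\|^2\leq\bar w\,\overline{w^{-1}}+O(1/\lambda).$$
As $\bar w\,\overline{w^{-1}}\geq1$, the second inequality completes the proof.
\end{proof}

If all the neighbors of $u$ have the same $z_v$, then $Q_u=Q^*(P_u,d_u)$, where
$$Q^*(P,D)=\sqrt{P(1-P/D)}+P\sqrt{1-1/D}.$$
We now show that adding a multiple of $\Delta_u^2$ restores Jensen's inequality.

\begin{lemma}\label{lemjensen}
With $\mu=1/2+\sqrt{\bar P}$, we have
$$\sum_{u\in S}\frac{Q_u^2+(\mu/\bar P)\Delta_u^2}{w_u}\geq|S|\frac{Q^*(\bar P,\bar d)^2}{\bar k}-O(\sqrt\lambda)\,\Sigma .$$
\end{lemma}

\begin{proof}
For a node $u\in S$, write
$$s=P_u/\bar P,\qquad y=k_u/\bar k,\qquad y_+=\max\{y,1/20\},\qquad \rho^2=(s-1)^2+(y-1)^2 .$$
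Both $s$ and $y$ have average $1$. Put $\epsilon=\sqrt{\bar P}\leq1$ and $g(s)=\sqrt s+\epsilon s$.

\emph{A model inequality.} The tangent to $g$ at $1$ is $h(s)=(1+s)/2+\epsilon s$, and
$$h^2-g^2=\tfrac14(s-1)^2+\epsilon s(\sqrt s-1)^2\leq(\mu-\tfrac14)(s-1)^2 .$$
Let $F(s,y)=2(1+\epsilon)h(s)-(1+\epsilon)^2y$, an affine function. We claim that
\begin{equation}\label{model}
\frac{g^2+\mu(s-1)^2}{y_+}\geq F(s,y)+\frac{\rho^2}{20\,y_+}.
\end{equation}
For $y\geq1/20$, the left side minus $F$ is at least
$$\frac{(h-(1+\epsilon)y)^2+(s-1)^2/4}{y}\geq\frac{\rho^2}{12y},$$
because $|y-1|\leq|h-(1+\epsilon)y|+|s-1|$. For $y<1/20$, use this estimate at the point $(s,1/20)$. Moving to that point lowers $F$ by at most $1/5$ and multiplies $\rho^2$ by at least $0.9$. Since $\rho^2\geq0.9$, the left side of (\ref{model}) minus $F(s,y)$ is at least $\frac32\rho^2-\frac15\geq\rho^2$, as required.

\emph{Comparison with the model.} We have $\Delta_u/\bar P=(s-1)-(\bar k/\bar d)(y-1)$, so
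\begin{equation}\label{cmp1}
(\Delta_u/\bar P)^2\geq(s-1)^2-O(\rho^2/\lambda).
\end{equation}
On the disc $\rho\leq1/2$, the function
$$E(s,y)=\frac1y\Bigl(\frac{Q^*(\bar Ps,\lambda+\bar ky)^2}{\bar P}-g(s)^2\Bigr)$$
and its first and second derivatives are $O(1/\lambda)$. Let $E_1$ be its first-order Taylor polynomial at $(1,1)$. We claim that every $u\in S$ satisfies
\begin{equation}\label{cmp2}
\frac{Q_u^2}{\bar Py_+}\geq\frac{g^2}{y_+}+E_1(s,y)-O\Bigl(\frac{\rho^2}{\sqrt\lambda\,y_+}\Bigr)-O\Bigl(\frac{\sigma_u}{\bar P^{3/2}}\Bigr).
\end{equation}

Suppose first that $\rho\leq1/2$. For $0\leq\omega_0\leq1/2$ and $0\leq\omega\leq1$,
$$\psi(\omega)\geq\psi(\omega_0)+\psi'(\omega_0)(\omega-\omega_0)-O((\omega-\omega_0)^2).$$
This follows from Taylor's theorem if $\omega\leq3/4$, and from boundedness otherwise. Apply it to the two sums in $Q_u$, around their means $P_u/d_u$ and $1/d_u$. The linear terms cancel, and $\sum_{v\in N(u)}(z_v-P_u/d_u)^2\leq\sigma_u$. Hence $Q_u\geq Q^*(P_u,d_u)-O(\sigma_u/\bar P)$. Since $Q^*(P_u,d_u)=O(\sqrt{\bar P})$, we get
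$$Q_u^2\geq Q^*(P_u,d_u)^2-O\bigl(\sigma_u/\sqrt{\bar P}\bigr).$$
Together with $E\geq E_1-O(\rho^2/\lambda)$, this gives (\ref{cmp2}).

Suppose now that $\rho>1/2$. Use $\psi(\omega)\geq\omega-\omega^2$ and $z_v\leq\min\{P_u,1/\lambda\}\leq\sqrt{P_u/\lambda}$ for $v\in N(u)$. These give
$$Q_u\geq(1-2/\sqrt\lambda)(\sqrt{P_u}+P_u)=(1-2/\sqrt\lambda)\sqrt{\bar P}\,g(s).$$
In this range $g^2=O(\rho^2)$, $y_+=O(\rho)$ and $|E_1|=O(\rho/\lambda)$, so (\ref{cmp2}) holds again.

\emph{Summation.} For large $\lambda$, the last term of (\ref{model}) absorbs the errors containing $\rho^2$ in (\ref{cmp1}) and (\ref{cmp2}). Therefore
$$\frac{\bar k}{\bar P}\cdot\frac{Q_u^2+(\mu/\bar P)\Delta_u^2}{w_u}\geq F(s,y)+E_1(s,y)-O\bigl(\sigma_u/\bar P^{3/2}\bigr).$$
The affine function $F+E_1$ averages to its value at $(1,1)$, which is $Q^*(\bar P,\bar d)^2/\bar P$. Sum over $S$ and use (\ref{normal}).
\end{proof}

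We can now compare $G$ with a biregular graph.

\begin{proposition}\label{compare}
Assume that $\bar k\leq11$ and $\bar P\leq3/4$, and that one of the following holds:
\begin{itemize}
\item[(a)] $\lambda\bar P\geq40$;
\item[(b)] $\lambda\bar P\geq0.9$, and the average of $|k_u-1|$ over $S$ is at most $1/200$.
\end{itemize}
Then $\lambda\leq\Lambda(\bar d,\bar d/\bar P)+O(\eta+1/\lambda)\,X/|S|$.
\end{proposition}

\begin{proof}
Suppose first that $\bar k\geq1/2$, so that (\ref{normal}) holds. We always have $\bar w\leq21\bar k/20$ and $\overline{w^{-1}}\leq20/\bar k$, hence $\Gamma\leq22$. In case (b) we have $|w_u-1|\leq|k_u-1|$ and $|w_u^{-1}-1|\leq21|k_u-1|$, hence $\Gamma\leq1.2$. It follows that $\mu\Gamma/(\lambda\bar P)$ is at most $33/40$ in case (a), and at most $2/3+O(1/\sqrt\lambda)$ in case (b). In both cases it is at most $0.9$. Since $w_u\geq k_u$, Lemmas \ref{lemlocal}, \ref{lemglobal} and \ref{lemjensen} give
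\begin{equation}\label{combined}
|S|\frac{Q^*(\bar P,\bar d)^2}{\bar k}\leq|S|\bar P(1-\lambda z)-\frac\lambda{20}\Sigma+2Y .
\end{equation}

A node $v\in T'$ has $d_v-e_v\geq\lambda/2$ neighbors in $S$, and
$$e_vz_v\leq e_vz+\frac\lambda{40}(d_v-e_v)(z_v-z)^2+\frac{10e_v^2}{\lambda(d_v-e_v)} .$$
Sum over $T'$, using $e_v\leq\eta\lambda$, $z\leq\bar P/\lambda$ and $1/\lambda\leq2\bar P$. We obtain $Y\leq\lambda\Sigma/40+O(\eta+1/\lambda)\bar PX$, so $\Sigma$ drops out of (\ref{combined}).

Write $D=\bar d/\bar P=1/z$. Then $Q^*(\bar P,\bar d)=\sqrt{\bar d}\,(\sqrt{\bar d-1}+\sqrt{D-1})/D$ and $D\leq4(D-\lambda)$. Thus (\ref{combined}) yields
$$\bigl(\sqrt{\bar d-1}+\sqrt{D-1}\bigr)^2\leq(\bar d-\lambda+\theta)(D-\lambda),\qquad 0\leq\theta=O(\eta+1/\lambda)\,X/|S| .$$
By (\ref{root}), $\lambda-\theta\leq\Lambda(\bar d,D)$, as claimed.

If $\bar k<1/2$, we are in case (a). Keep $T'$ and the $z_v$, and lower $\lambda$ to $\bar d-1/2$. Lemma \ref{lemlocal} remains true, because its left side decreases and its right side increases. The rest of the argument does not use (\ref{local}) and applies as before, now with $\lambda\bar P\geq39$ and $e_v\leq2\eta\lambda$. It gives $\bar d-1/2\leq\Lambda(\bar d,D)+\theta$. By (\ref{range}) this forces $\theta>1/2$, so the original $\lambda$ satisfies $\lambda<\bar d\leq\Lambda(\bar d,D)+2\theta$.
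\end{proof}

\subsection{Nodes of minimum degree}

To reach the exact threshold $q=p(p-1)$ we need one more fact. If even a small fraction of the nodes have degree barely above the algebraic connectivity, the network needs as many links as a hub network.

\begin{lemma}\label{mindeg}
Let $\lambda=b-\kappa<\lambda_2$, where $b$ is a positive integer and $0<\kappa\leq1/8$. Suppose that (\ref{local}) has a positive solution on $U$. If at least $12\kappa n$ nodes of $U$ have degree $b$, then $m\geq b|U|$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of nodes of $U$ of degree $b$. For $v\in U$, let $j_v=|N(v)\cap Z|$. By (\ref{star}), $j_v<\kappa(d_v-\lambda)$. Hence $Z$ is independent. Moreover $d_v-j_v>\lambda$, that is, $d_v-j_v\geq b$.

Let $I$ be the set of isolated nodes of $G[U\setminus Z]$, and let $W$ be the set of its other nodes. Suppose that $i$ edges lie inside $W$, and that $\lambda|W|+\xi$ edges leave $W$, of which $J$ go to $Z$. Then
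$$|W|\leq2i,\qquad J\leq\kappa(2i+\xi),\qquad m\geq b|Z|+b|I|+i+\lambda|W|+\xi-J .$$
It is therefore enough to prove $i+\xi-J\geq2\kappa i$. This is immediate if $\xi\geq0$.

If $\xi<0$, then $J\leq2\kappa i$. Put $t=|W|/|Z|\leq1/(12\kappa)$. The entries of $f=\mathbf 1_W-t\mathbf 1_Z$ sum to zero, so
$$0\leq f^T(L-\lambda)f=\xi+2tJ+t\kappa|W|\leq\xi+6t\kappa i\leq\xi+i/2 .$$
Hence $i+\xi-J\geq(1/2-2\kappa)i\geq2\kappa i$.
\end{proof}

\subsection{Networks of large vulnerability}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bounds are in Proposition \ref{lower}. For the upper bounds we choose three absolute constants, in this order: a small $\eta$, a large $C_0$, and a large $C$. In both items of the theorem, $p\geq C/2$.

If $\nu\leq1/5$, then $q\leq3p/2$, and Theorem \ref{small} applies by (\ref{range}). So assume $\nu>1/5$. Then $p/q<2/3$, and $p-\Lambda(p,q)<10$ by (\ref{K}).

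Suppose that the claimed upper bound fails. There are then a $(d,\nu)$-sequence and a fixed $\lambda<\liminf\lambda_2$ such that
$$\Lambda(p,q)<\lambda<p-1\qquad\text{or}\qquad p-1<\lambda<p,$$
according to whether the claimed bound is $\Lambda(p,q)$ or $p-1$. Apply Lemma \ref{green}. Let $S$ be the intersection of $U$ with an independent set that attains the vulnerability, and adopt the notation of Section \ref{power}. Put
$$R=V\setminus(S\cup T),\qquad \nu'=(|S|-|T|)/n,\qquad \delta=p-\bar d .$$
Then $\nu'\geq\nu-o(1)$ and $\delta<p-\lambda<10$. For large $n$, we also have $|S|\geq n/6$.

\emph{Counting the links.} We show that $\delta$ controls all the ways in which the counts differ from the biregular case. We have
$$\bar d|S|+\frac X2+\frac12\sum_{v\in R}d_v=m\leq\frac{p(1+\nu)n}2+o(n).$$
Since $2|S|+|R|=(1+\nu')n$, and $d_v>p-10$ on $U$, it follows that
$$\delta|S|\geq\frac p2(\nu'-\nu)n+\frac X2-5|R|-o(n).$$
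Every edge leaving $R$ ends in $T$. Hence $X\geq\lambda|R|(1-|R|/n)\geq\lambda|R|/6$, and so $5|R|\leq X/6$. We conclude that
\begin{equation}\label{count}
\delta\geq-o(1),\qquad \frac Xn+\lambda\frac{|R|}n+\lambda|\nu'-\nu|=O(|\delta|)+o(1).
\end{equation}
In particular $\bar k\leq11$.

Next, $|T\setminus T'|\leq X/(\eta\lambda)+o(n)$, and $\bar P|S|=|T'|-Y$ with $Y\leq X/\lambda$. Also $2|S|=(1+\nu')n-|R|$ and $2|T|=(1-\nu')n-|R|$. By (\ref{count}),
\begin{equation}\label{meanpower}
\bar P=\frac pq+O\Bigl(\frac{|\delta|}{\eta\lambda}\Bigr)+o(1).
\end{equation}
In particular $\bar P\leq3/4$.

\emph{The bound $p-1$.} Here $p$ is an integer and $\lambda>p-1$, so all the nodes of $S$ have degree at least $p$. By (\ref{count}), $\delta=o(1)$, $X=o(n)$ and $|T|=(1-\nu)n/2+o(n)$. The nodes of $S$ of degree larger than $p$ have total degree $o(n)$. Thus some $v\in T\cap U$ has all its neighbors in $S$, each of degree $p$. Then (\ref{star}) gives $d_v-\lambda>d_v/(p-\lambda)>d_v$, which is absurd.

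\emph{The bound $\Lambda(p,q)$.} We first check that Proposition \ref{compare} applies for large $n$. If $p^2/q\geq C_0$, then (\ref{meanpower}) gives $\lambda\bar P\geq C_0/2-O(1/\eta)\geq40$, which is condition (a). This covers item 1, where $p^2/q\geq d(1-\nu)/4\geq C/4$.

It remains to consider integers $p,q$ with $p^2/C_0<q<p(p-1)$. Put $\kappa=p-1-\lambda$. By (\ref{K}),
$$0<\kappa<K(p,p/q)-1=O\bigl(\sqrt{C_0/p}\bigr).$$
Since $d/2<p-1$, Lemma \ref{mindeg} shows that fewer than $12\kappa n$ nodes of $U$ have degree $p-1$. All the other nodes of $U$ have degree at least $p$. As $\bar d\leq p+o(1)$, the average of $|d_u-p|$ over $S$ is $O(\kappa)$. Hence $|\delta|=O(\kappa)$, and the average of $|k_u-1|=|d_u-p+\kappa|$ is $O(\kappa)$. By (\ref{meanpower}), $\lambda\bar P\geq\lambda/(p-1)-O(\kappa/\eta)$. So condition (b) holds when $C$ is large.

In either case, Proposition \ref{compare} and (\ref{count}) give
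$$\lambda\leq p-\delta-K(\bar d,\bar P)+O(\eta+1/\lambda)|\delta|+o(1).$$
Since $p/q\geq1/(2\lambda)$, equation (\ref{meanpower}) implies
$$\bigl|\sqrt{\bar P}-\sqrt{p/q}\bigr|=O\Bigl(\frac{|\delta|}{\eta\sqrt\lambda}\Bigr)+o(1).$$
Also $|1/\bar d-1/p|=O(|\delta|/\lambda^2)$. The Lipschitz property of $K$ now yields
$$\lambda\leq\Lambda(p,q)-\delta+O\Bigl(\eta+\frac1{\eta\sqrt\lambda}\Bigr)|\delta|+o(1).$$
Choose $\eta$ small and $C$ large, so that the coefficient of $|\delta|$ is at most $1$. Since $\delta\geq-o(1)$, we obtain $\lambda\leq\Lambda(p,q)+o(1)$. This contradicts the choice of $\lambda$.
\end{proof}

\section{Related literature}\label{related}

Vulnerability, Shapley power and the question studied here come from \cite{BFR}. As a first step, that paper proves $|N(S)|\geq\lambda_2(1-|S|/n)$ for non-empty independent $S$. On sparse graphs this guarantees only a bounded number of executioners. The same paper shows that a non-negative vulnerability equals $n$ minus the maximum size of a 2-matching, that is, $n$ minus twice the fractional matching number. Our theorems can therefore be read as spectral lower bounds for the fractional matching number. Earlier spectral conditions for matchings use other data. Brouwer and Haemers \cite{BH} use the ratio of $\lambda_2$ to the largest Laplacian eigenvalue, and O \cite{O} uses the minimum degree and the adjacency spectral radius. A single large hub makes either condition ineffective.

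For regular graphs, the asymptotic limit on $\lambda_2$ is the Alon--Boppana bound \cite{Nil}. The closest predecessor of Theorem \ref{main} is its biregular version, due to Feng and Li \cite{FL}. It implies $\lambda_2\leq\Lambda(p,q)+o(1)$ for graphs that are exactly $(p,q)$-biregular and bipartite. In the ranges stated above, we replace this hypothesis by two global counts, the number of links and the vulnerability.

For irregular graphs, Greenberg \cite{Gre}, Hoory \cite{Hoo} and Jiang \cite{Jia} bound adjacency eigenvalues through the universal cover. Srivastava and Trevisan \cite{ST} bound the ratio of the extreme non-trivial Laplacian eigenvalues of weighted graphs of large girth. Lemma \ref{green} belongs to this tradition, and (\ref{local}) is a form of Aomoto's equations \cite{Aom,GK}. The example after Proposition \ref{lower} shows why we also need Lemmas \ref{lemglobal} and \ref{mindeg}, whose test vectors are global.

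Kolokolnikov \cite{Kol1} compared hub networks with regular expanders as maximizers of algebraic connectivity. His conjecture that $K_{2,n-2}$ is optimal for its number of edges was proved in 2026 \cite{ZLRL,CWZ,CJKR}. In \cite{Kol2} he computed the asymptotic algebraic connectivity of random biregular graphs, and found that they can beat regular graphs of the same small mean degree. These works do not constrain the vulnerability.

\section{Conclusion}\label{conclusion}

Among large networks of mean degree $d$, an algebraic connectivity that exceeds $\Lambda(p,q)$ by a fixed amount rules out a vulnerability of $\nu n$, provided that $d(1-\nu)$ exceeds an absolute constant. For all integers $p<q$ with $p$ large, we have determined the optimum, and it passes from two-tier expanders to hub networks exactly at $q=p(p-1)$.

We have not computed the constant $C$. Below it, our results cover only the range of Theorem \ref{small}. We also do not determine $a(d,\nu)$ in general when $p$ or $q$ is not an integer. Finally, our theorems concern vulnerability proportional to $n$, and say nothing about the correlation observed in \cite{BFR} on non-vulnerable networks.

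\end{document}
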